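# Random regrouping can lower the optimal proximal parameter of linearized symmetric ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized symmetric ADMM (LSADMM) of Chang, Bai and Liu splits the blocks of a separable convex program into a first group of $p$ blocks and a second group of $q$ blocks. Its proximal parameter $\tau$ has the optimal lower bound $q(2+\gamma)/4$, where $\gamma\in(0,2)$ is the total relaxation. We ask whether this bound survives when the groups may change between iterations. For $\gamma=1$, we redraw the groups uniformly at random and match the proximal terms of the two groups. If $5p\le 3q$, the threshold for almost sure convergence on all convex problems with a KKT point is then
$$\frac{3q-p}{4}+O\Big(\frac{p}{p+q}\Big)$$
instead of $3q/4$, and the expected ergodic rate is $\mathcal O(1/t)$. For $p=1$ and every $q\ge2$, the explicit condition $\tau>\frac{3q-1}{4}+\frac1{3q}$ suffices. Conversely, for every $\gamma\in(0,2)$, no regrouping rule and no common proximal weight for the first group can guarantee convergence when $\tau\le\frac{q(2+\gamma)-\gamma p}{4}$. We also give problems on which, for $\gamma=1$, regrouping asymptotically halves the largest proximal weight required by any fixed partition.

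**Key words.** Alternating direction method of multipliers; Convex programming; Random regrouping; Indefinite proximal term; Almost sure convergence

## 1 Introduction

We consider the separable convex model
$$\min\ f(x):=\sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\qquad Ax:=\sum_{i=1}^mA_ix_i=c,\tag{1}$$
where the $f_i$ are closed proper convex functions on Euclidean spaces and the $A_i$ are linear operators. Set constraints are included in the $f_i$. Throughout, (1) is assumed to have a KKT point, that is, a pair $(x^*,\lambda^*)$ with $A^*\lambda^*\in\partial f(x^*)$ and $Ax^*=c$.

Fix a penalty $\sigma>0$ and positive definite operators $R_i\succeq\sigma A_i^*A_i$. Let $\kappa>0$ satisfy
$$\sigma\|Ax\|^2\le\kappa\sum_i\|x_i\|_{R_i}^2\qquad\text{for all }x.\tag{2}$$
The choice $\kappa=m$ is always valid.

The direct extension of ADMM to (1) may diverge when $m\ge3$ [1]. Two kinds of remedies are relevant here.

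The first keeps two fixed groups of blocks. The groups are updated one after the other, and the blocks within a group are updated in parallel with proximal terms [2, 3, 4]. Since these terms shorten the steps, their smallest admissible size has received much attention. He, Ma and Yuan found the sharp factor $3/4$ for linearized ADMM [5] and treated full Jacobian splitting in [6]. Jiang, Wu and Cai [7] included relaxation. For LSADMM, Chang, Bai and Liu [8] obtained the optimal bound $q(2+\gamma)/4$, with a counter-example that does not depend on the proximal weight of the first group. They also compared two partitions numerically. How to select a good fixed partition is studied in [4, 9].

The second kind uses randomness. Randomly permuted ADMM converges in expectation on nonsingular linear systems and on equality-constrained convex quadratic programs [10, 11]. Closest to our setting, Mihić, Zhu and Ye [12] reassemble the blocks at random in each iteration. For equality-constrained quadratic programs they prove convergence in expectation and give a criterion for almost sure convergence. Gao, Xu and Zhang [13] treat general convex objectives by sampling within two fixed groups, with positive semidefinite proximal terms and a damped dual step. For block Gauss–Seidel on linear systems, random sampling can outperform a fixed partition [14].

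This leads to our question: *is the bound of [8] a property of the two-group iteration, or only of keeping the groups fixed?* Write $m=p+q$ with $p,q\ge1$, and $r^k=Ax^k-c$.

---

**Algorithm 1 (LSADMM with regrouping)**

**Step 0.** Choose $\tau>0$, $\gamma\in(0,2)$, operators $M_i\succ0$ and a point $(x^0,\lambda^0)$. Set $k=0$.

**Step 1.** Choose $S_k\subset\{1,\dots,m\}$ with $|S_k|=p$. For $i\in S_k$, compute in parallel
$$x_i^{k+1}=\arg\min_{x_i}\Big\{f_i(x_i)-\langle\lambda^k-\sigma r^k,A_ix_i\rangle+\tfrac12\|x_i-x_i^k\|_{M_i}^2\Big\}.$$
Set $s^k=r^k+\sum_{i\in S_k}A_i(x_i^{k+1}-x_i^k)$.

**Step 2.** For $j\notin S_k$, compute in parallel
$$x_j^{k+1}=\arg\min_{x_j}\Big\{f_j(x_j)-\langle\lambda^k-\gamma\sigma s^k,A_jx_j\rangle+\tfrac\tau2\|x_j-x_j^k\|_{R_j}^2\Big\}.$$
Set $\lambda^{k+1}=\lambda^k-\gamma\sigma s^k-\sigma(r^{k+1}-s^k)$.

**Step 3.** Increase $k$ by one and return to Step 1.

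---

LSADMM, with its two multiplier updates merged, is the case where $S_k$ is constant, $M_i=(1+\rho)\sigma A_i^*A_i$, and each $R_j$ is a multiple of the identity. By **R-LSADMM** we mean Algorithm 1 with independent, uniformly distributed sets $S_k$ and
$$\gamma=1,\qquad M_i=\tau R_i+\theta\sigma A_i^*A_i,\qquad\theta=\frac q{m-1}.\tag{3}$$
Every block is still updated exactly once per iteration, in one of two parallel stages. If $R_i=\sigma A_i^*A_i$, the matching rule in (3) just says $1+\rho=\tau+\theta$.

The paper makes three contributions. First, for $5p\le3q$, R-LSADMM converges almost surely once $\tau$ exceeds $(3q-p)/4$ by an absolute constant times $p/m$. This is below the fixed-partition bound $3q/4$ when $m$ exceeds an absolute constant. For $p=1$, an explicit bound gives an improvement for every $q\ge2$. Second, the value $(3q-p)/4$ cannot be lowered by any other regrouping rule, even an adaptive one, or by another common weight for the first group. Third, when $5p=3q$, the choice $\tau=\frac38\kappa+O(1)$ suffices for every problem satisfying (2) with $\kappa\ge1$. On some of these problems, every fixed partition with $\gamma=1$ needs weights above $\frac34\kappa$.

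Section 2 describes one iteration through its conditional averages. Section 3 proves the upper and lower bounds. Section 4 makes the comparison with fixed partitions, and Section 5 concludes.

## 2 An averaged prediction-correction interpretation

All lemmas below concern R-LSADMM. Replace $x_i,A_i,c,\lambda$ by
$$(\tau R_i)^{1/2}x_i,\qquad \sqrt\sigma A_i(\tau R_i)^{-1/2},\qquad \sqrt\sigma c,\qquad \lambda/\sqrt\sigma .$$
We may then assume $\sigma=1$, $\tau R_i=I$, and
$$\|A_i\|^2\le\varepsilon:=1/\tau,\qquad\|A\|^2\le L:=\kappa/\tau .$$
Put $\pi=p/m$, $\bar\pi=q/m$ and $\Gamma=\operatorname{diag}(A_i^*A_i)$. Let $\mathbb E_k$ denote expectation given $S_0,\dots,S_{k-1}$. Each iterate takes finitely many values, so no integrability question arises.

Within one iteration we omit the index $k$, write $x^+$ for $x^{k+1}$, and let $T$ be the complement of $S$. Set
$$\Delta=x^+-x,\qquad a=\sum_{i\in S}A_i\Delta_i,\qquad b=\sum_{j\in T}A_j\Delta_j .$$
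Then $r^+=r+a+b$ and $\lambda^+=\lambda-r^+$.

Let $\hat x=x+\hat d$ be the point obtained by applying the minimization of Step 1 to all blocks. It does not depend on $S$, and $\Delta_i=\hat d_i$ for $i\in S$. Hence $\bar a:=\mathbb E_ka=\pi A\hat d$. The optimality conditions are
$$\begin{aligned}\hat g&:=A^*(\lambda-r)-(I+\theta\Gamma)\hat d\in\partial f(\hat x),\\ g_j&:=A_j^*(\lambda-r-a)-\Delta_j\in\partial f_j(x_j^+)\qquad(j\in T).\end{aligned}\tag{4}$$

Our predictor is the average outcome of a block when it lies in the second group:
$$\check x_j=\mathbb E_k[x_j^+\mid j\in T],\qquad\check g_j=\mathbb E_k[g_j\mid j\in T],\qquad \check d=\check x-x,\qquad\delta=\hat x-\check x .$$
Since $\mathbb E_k[a\mid j\in T]=\frac p{m-1}(A\hat d-A_j\hat d_j)$, (4) gives
$$\check g=A^*(\lambda-r-\bar a)-\check d+\phi,\qquad G:=\hat g-\check g=A^*\bar a-\delta-\theta\Gamma\hat d-\phi,\tag{5}$$
where $\phi_j=\frac p{m-1}A_j^*\big(A_j\hat d_j-\frac1mA\hat d\big)$. In particular, $\|\phi\|\le2\pi\varepsilon\|\hat d\|$. Finally, put
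$$\check f=\sum_j\mathbb E_k[f_j(x_j^+)\mid j\in T],\qquad\eta=\sum_j\mathbb E_k[\langle g_j-\check g_j,x_j^+-\check x_j\rangle\mid j\in T].$$

**Lemma 1 (Prediction step).** *The function $B(u)=f(u)-\check f-\langle\check g,u-\check x\rangle+\eta$ is nonnegative, and $\eta\ge0$. If $0\le\omega\le1$ and $\omega\pi\le\frac14$, then $z=(1-\omega)\check x+\omega x^+$ satisfies*
$$4\,\mathbb E_kB(z)\le\langle G,\delta\rangle+5\eta.\tag{6}$$

*Proof.* Average the subgradient inequality for $g_j$ given $j\in T$, and sum over $j$. This gives $B\ge0$. Jensen's inequality gives $f(\check x)\le\check f$, so $0\le B(\check x)\le\eta$. From $f(\hat x)\le f(\check x)+\langle\hat g,\delta\rangle$ we get $B(\hat x)\le\langle G,\delta\rangle+\eta$.

By separability, $\mathbb E_kB(x^+)=\pi B(\hat x)+\bar\pi\eta$. Convexity of $B$ now yields
$$\mathbb E_kB(z)\le\omega\pi B(\hat x)+(1-\omega\pi)\eta\le\tfrac14B(\hat x)+\eta,$$
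and (6) follows. □

**Lemma 2 (Correction step).** *We have $x^+=\check x+\pi\delta+\nu$ with $\mathbb E_k\nu=0$, and*
$$\begin{aligned}\mathbb E_k\|a-\bar a\|^2&\le\pi\varepsilon\|\hat d\|^2,& 2\bar\pi\eta&\le L\pi\varepsilon\|\hat d\|^2,\\ \mathbb E_k\|\nu\|^2&\le\pi\bar\pi\|\delta\|^2+L\pi\varepsilon\|\hat d\|^2,\qquad& \mathbb E_k\|A\nu\|^2&\le2\pi\varepsilon\big(\|\delta\|^2+L^2\|\hat d\|^2\big).\end{aligned}$$

*Proof.* For fixed vectors $u_i$, the variance of $\sum_{i\in S}u_i$ is
$$\pi\theta\Big(\sum_i\|u_i\|^2-\frac1m\Big\|\sum_iu_i\Big\|^2\Big)\le\pi\sum_i\|u_i\|^2.\tag{7}$$
This proves the first bound.

Let $\xi_j=\mathbf 1_{j\in T}(x_j^+-\check x_j)$, so that $\mathbb E_k\xi=0$. On the event $j\in T$, (4) gives
$$(g_j-\check g_j)+\xi_j=-A_j^*\big(a-\mathbb E_k[a\mid j\in T]\big).$$
Given this event, the second moment of the right side is at most $\bar\pi^{-1}\mathbb E_k\|A_j^*(a-\bar a)\|^2$. Expanding the square on the left and summing over $j$, we obtain
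$$\mathbb E_k\|\xi\|^2+2\bar\pi\eta\le L\pi\varepsilon\|\hat d\|^2 .$$
Finally, $\nu_i=(\mathbf 1_{i\in S}-\pi)\delta_i+\xi_i$, and the two summands are uncorrelated. The remaining bounds follow, using (7) with $u_i=A_i\delta_i$ for the last one. □

## 3 Convergence analysis

We first reduce convergence to square summability of the steps. We then establish summability slightly above $(3q-p)/4$, and give counter-examples at and below this value.

### 3.1 Basic properties

Fix a KKT point and put
$$V_k=\|x^k-x^*\|^2+\|\lambda^k-\lambda^*\|^2,\qquad F(x)=f(x)-f(x^*)-\langle\lambda^*,Ax-c\rangle\ge0 .$$

**Lemma 3.** *We have $\mathbb E_k[V_{k+1}+2F(x^+)+\mathcal D]\le V_k$, where*
$$\mathcal D=\|\Delta\|^2+\|r\|^2+2\theta\langle r,a\rangle+2\theta\sum_{i\in S}\|A_i\Delta_i\|^2-\|a\|^2-\|b\|^2 .$$
*Consequently,*
$$\mathbb E_k\big[V_{k+1}+2F(x^+)+\|\Delta\|^2\big]+\tfrac12\|r\|^2\le V_k+3\,\mathbb E_k\big[\|a\|^2+\|b\|^2\big].\tag{8}$$

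*Proof.* Let $e=x-x^*$, $\ell=\lambda-\lambda^*$ and $v=\sum_{j\in T}A_je_j$. By (4) and convexity,
$$F(x^+)\le\langle\ell-r,r^+\rangle-\langle\Delta,e^+\rangle-\langle a,v+b\rangle-\theta\sum_{i\in S}\langle A_i\Delta_i,A_ie_i+A_i\Delta_i\rangle .$$
For $i\ne j$, the event $\{i\in S,\ j\in T\}$ has probability $\pi\theta$. Thus $\mathbb E_k\langle a,v\rangle=\pi\theta\sum_i\langle A_i\hat d_i,r-A_ie_i\rangle$, that is,
$$\mathbb E_k\Big[\langle a,v\rangle+\theta\sum_{i\in S}\langle A_i\Delta_i,A_ie_i\rangle\Big]=\theta\,\mathbb E_k\langle a,r\rangle .$$
This cancellation is the purpose of (3). The first assertion now follows from
$$\begin{aligned}2\langle\ell-r,r^+\rangle&=\|\ell\|^2-\|\ell^+\|^2+\|a+b\|^2-\|r\|^2,\\ 2\langle\Delta,e^+\rangle&=\|e^+\|^2-\|e\|^2+\|\Delta\|^2 .\end{aligned}$$
Since $\theta\le1$, we have $2\theta|\langle r,a\rangle|\le\frac12\|r\|^2+2\|a\|^2$, which gives (8). □

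**Lemma 4.** *If $\sum_k\mathbb E\|\Delta^k\|^2<\infty$, then $(x^k,\lambda^k)$ converges almost surely to a KKT point, and $\bar x_t=\frac1t\sum_{k=1}^tx^k$ satisfies*
$$\mathbb E|f(\bar x_t)-f(x^*)|+\mathbb E\|A\bar x_t-c\|=\mathcal O(1/t).\tag{9}$$

*Proof.* We have $\|a\|^2+\|b\|^2\le L\|\Delta\|^2$. By (8), $\mathbb EV_k$ is bounded, and $\mathbb EF(x^{k+1})$ and $\mathbb E\|r^k\|^2$ are summable. Convexity of $F$ and the identity $A\bar x_t-c=(\lambda^0-\lambda^t)/t$ give (9).

The rest is the stochastic quasi-Fejér argument of [15]. By [16], a nonnegative adapted sequence with $\mathbb E_kV_{k+1}\le V_k+\epsilon_k$ converges almost surely if the $\epsilon_k\ge0$ are adapted and almost surely summable. Apply this to (8) for a countable dense set of KKT points. By the triangle inequality, almost surely the distance from $(x^k,\lambda^k)$ to every KKT point converges.

Since $\pi\|\hat d\|^2\le\mathbb E_k\|\Delta\|^2$, we also have $\hat d^k\to0$ and $r^k\to0$ almost surely. The graph of $\partial f$ is closed, so (4) shows that every cluster point is a KKT point. The distance to such a cluster point must then tend to zero. □

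### 3.2 Convergence for $\tau$ slightly above $(3q-p)/4$

#### 3.2.1 One block in the first group ($p=1$)

**Theorem 1.** *Let $p=1$, $q\ge2$ and*
$$\tau>\tau_1:=\frac{3q-1}4+\frac1{3q}.$$
*Then R-LSADMM converges almost surely to a KKT point, and (9) holds.*

*Proof.* Put $h=A\Delta$, $\varrho=r+h/2$ and $\alpha=a-h/m$. Here $\theta=1$ and $b=h-a$, so
$$\begin{aligned}\mathcal D&=\|\Delta\|^2+\|r\|^2+2\langle r+h,a\rangle-\|h\|^2\\&=\|\Delta\|^2+\|\varrho\|^2+\langle2\varrho+h,\alpha\rangle-\tfrac{3q-1}{4m}\|h\|^2-\big(\tfrac12-\tfrac1m\big)\big(\|r^+\|^2-\|r\|^2\big).\end{aligned}$$
The quantity $\tilde V_k=V_k-(\frac12-\frac1m)\|r^k\|^2$ is nonnegative, because $\|r^k\|^2\le(m/\tau)V_k$ and $\tau\ge m/2-1$. Lemma 3 and $\|\Delta_j\|^2\ge\tau\|A_j\Delta_j\|^2$ give
$$\mathbb E_k\tilde V_{k+1}\le\tilde V_k-(1-\tau_1/\tau)\,\mathbb E_k\|\Delta\|^2-\Omega,$$
where
$$\Omega=\mathbb E_k\Big[\tau_1\sum_j\|A_j\Delta_j\|^2+\|\varrho\|^2+\langle2\varrho+h,\alpha\rangle-\tfrac{3q-1}{4m}\|h\|^2\Big].$$
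By Lemma 4, it suffices to prove $\Omega\ge0$.

Let $u_{ij},h_i,\alpha_i$ be the values of $A_j\Delta_j,h,\alpha$ when $S=\{i\}$. Decompose
$$u_{ij}=h_i/m+v_j+w_{ij},$$
where $\sum_jv_j=0$ and $(w_{ij})$ has zero row and column sums. Then $\alpha_i=v_i+w_{ii}$. In the rest of this proof, bars, variances and covariances refer to a uniform index $i$. Define $t,v,w\ge0$, $J$ and $P$ by
$$t^2=\operatorname{Var}h_i,\quad v^2=\operatorname{Var}v_i,\quad w^2=\operatorname{Var}w_{ii},\quad J=\frac1m\sum_{i,j}\|w_{ij}\|^2,\quad P=-\operatorname{Cov}(h_i,\alpha_i).$$
The Cauchy–Schwarz inequality and the zero row sums give
$$P\le t(v+w),\qquad J\ge\tfrac mq\big(\|\bar\alpha\|^2+w^2\big).\tag{10}$$

For $p=1$, (4) says that $A^*(\lambda-r-a)-\Delta\in\partial f(x^+)$, including in the block of the first group. Monotonicity, applied to two independent draws of $S$, gives $\operatorname{Var}\Delta\le-\operatorname{Cov}(a,h)=P-t^2/m$. Also $\operatorname{Var}\Delta\ge\tau_1(t^2/m+J)$ and $(\tau_1+1)/m\ge\frac34$. Hence
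$$\tau_1J+\tfrac34t^2-P\le0.\tag{11}$$

Since $\mathbb E_k\sum_j\|A_j\Delta_j\|^2=(\|\bar h\|^2+t^2)/m+mv^2+J$, we have
$$\begin{aligned}\Omega&=\tfrac1{3qm}(\|\bar h\|^2+t^2)+\tau_1(mv^2+J)+\|\bar\varrho\|^2+\tfrac14t^2+\langle2\bar\varrho+\bar h,\bar\alpha\rangle-2P\\&\ge\tau_1(mv^2+J)+\tfrac14t^2-2P-\big(1+\tfrac34qm\big)\|\bar\alpha\|^2 .\end{aligned}$$
Add $q$ times the left side of (11), use (10), and minimize over $v$ and $w$. This yields
$$\Omega\ge\Big(\frac{\tau_1m^2}q-1-\frac{3qm}4\Big)\|\bar\alpha\|^2+\frac14\Big(3q+1-\frac{(q+2)^2(2q+1)}{\tau_1m^2}\Big)t^2 .$$
The first coefficient is at least $m(\frac12-\frac1{4q})-1>0$. The second is positive because, for $q\ge2$,
$$\Big(\frac{q+2}{q+1}\Big)^2\frac{2q+1}{3q+1}\le\frac{80}{63}<\frac{17}{12}\le\tau_1 .\qquad\square$$

#### 3.2.2 Several blocks in the first group ($5p\le3q$)

Here we compare consecutive predictors. Comparing consecutive subgradients is standard for fixed groups [5, 8], but in our setting a block may change groups between two iterations. Lemma 1 supplies a substitute. We estimate the resulting sum over the whole trajectory, in the spirit of integral quadratic constraints [17].

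Put $\mu=\frac34-\pi$, $\chi=1-\mu L$ and $\zeta=\pi\varepsilon+\varepsilon^2$, and assume
$$\pi\le\tfrac38,\qquad\chi>0,\qquad\zeta\le1.\tag{12}$$
In particular, $L\le\frac83$. Let $\pi_1=\min\{\pi,\frac14\}$, $\pi_2=\pi-\pi_1$ and $\omega=\pi_1/\pi$. The point $z^k$ of Lemma 1 satisfies
$$z^k=\check x^k+\pi_1\delta^k+\omega\nu^k,\qquad x^{k+1}-z^k=\pi_2\delta^k+(1-\omega)\nu^k .$$
With $z^{-1}=x^0$ and $\delta^{-1}=\nu^{-1}=0$, it follows that
$$D^k:=\mathbb E_kz^k-z^{k-1}=\check d^k+\psi^k,\qquad\psi^k:=\pi_1\delta^k+\pi_2\delta^{k-1}+(1-\omega)\nu^{k-1}.\tag{13}$$

Fix $K\ge1$. Regard $D,\delta,\nu,\phi,\hat d,\Delta,a,b$ as sequences on $\mathbb Z$ that vanish outside $0\le k\le K$. Define $\psi$ from these truncated sequences by the last formula in (13), and put
$$W=AD,\qquad y=A\delta,\qquad n=A\nu .$$
We use the inner product $(u,v)=\sum_k\mathbb E\langle u^k,v^k\rangle$, its norm $|\cdot|$, and the unitary delay $(Uu)^k=u^{k-1}$. Since $\mathbb E_k\nu^k=0$,
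$$(n,W)=0,\qquad(\nu,\delta)=0.\tag{14}$$
Finally, set
$$X=(I-U^*)D-\psi,\qquad H=(I+U^*)W,\qquad N^2=|\hat d|^2+|\delta|^2,\qquad E=\sqrt\zeta\,N .$$

Below, $C$ denotes an absolute constant. The symbol $C_0$ denotes a constant that may depend on the problem, the parameters and the starting point, but not on $K$. Both may change from line to line. Lemma 2 gives
$$|n|\le CE,\qquad\sum_{k=0}^K\mathbb E\eta^k\le CE^2,\qquad|\nu|\le\sqrt{\pi\bar\pi}\,|\delta|+CE.\tag{15}$$
Hence $|\psi|\le C(|\delta|+E)$ and $|D|\le CN$. We write $\mathcal R$ for any quantity with $|\mathcal R|\le CE(E+|\delta|+|H|)$.

**Lemma 5.** *Under (12), we have $0\le C_0+\Phi+\mathcal R$, where*
$$\begin{aligned}\Phi={}&-|X|^2+\bar\pi|AX|^2-|W|^2+(\pi_1-\pi_2)(W,y)\\&-\bar\pi|A\psi|^2+\pi|y|^2-\pi(A\psi,y)+|\psi|^2-|\delta|^2 .\end{aligned}$$

*Proof.* Since $B^k(z^{k-1})$ and $B^{k-1}(z^k)$ are nonnegative,
$$\langle\check g^k-\check g^{k-1},z^k-z^{k-1}\rangle+B^k(z^k)+B^{k-1}(z^{k-1})\ge0 .$$
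Taking expectations, summing and using (6), we get
$$0\le2\sum_{k=1}^K\mathbb E\langle\check g^k-\check g^{k-1},D^k\rangle+\sum_{k=0}^K\mathbb E\big[\langle G^k,\delta^k\rangle+5\eta^k\big].\tag{16}$$

Put $\tilde r^k=Az^k-c$ and $\mathcal P=I-\bar\pi A^*A$. For $0\le k\le K$,
$$r^{k+1}-r^k=\bar a^k+\bar\pi A\check d^k+n^k,\qquad\mathbb E_kr^{k+1}=\tilde r^{k-1}+W^k+\pi_2y^k .$$
Together with (5) and $\lambda^k-\lambda^{k-1}=-r^k$, this gives, for $1\le k\le K$,
$$\check g^k-\check g^{k-1}=-A^*\big(\tilde r^{k-1}+W^k+\pi_2y^k+n^{k-1}\big)-\mathcal P(\check d^k-\check d^{k-1})+\phi^k-\phi^{k-1}.$$
Moreover, $\tilde r^k=\tilde r^{k-1}+W^k+\omega n^k$, so
$$2\,\mathbb E\langle\tilde r^{k-1}+W^k,W^k\rangle=\mathbb E\big[\|\tilde r^k\|^2-\|\tilde r^{k-1}\|^2+\|W^k\|^2-\omega^2\|n^k\|^2\big].$$

Substitute these identities into (16). Use (5) for $G$, together with $\check d=D-\psi$ and $\bar a=\pi(W-A\psi+y)$ on $0\le k\le K$. Drop $-\mathbb E\|\tilde r^K\|^2$ and absorb the boundary terms at $k=0$ into $C_0$. Since $D$ and $\delta$ vanish after time $K$, we obtain
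$$\begin{aligned}0\le{}&C_0-|W|^2-2\pi_2(W,y)-2\big(\mathcal P(I-U)(D-\psi),D\big)+\pi(W-A\psi+y,y)-|\delta|^2\\&+\Big[|n|^2-2(Un,W)+2((I-U)\phi,D)-(\theta\Gamma\hat d+\phi,\delta)+5\sum_{k=0}^K\mathbb E\eta^k\Big].\end{aligned}$$
By (14), $(Un,W)=(n,H)$. Also $|\phi||D|\le C\pi\varepsilon N^2\le CE^2$ and $|\theta\Gamma\hat d+\phi|\le CE$. With (15), the bracket is therefore of type $\mathcal R$.

Finally, $\mathcal P$ is self-adjoint and commutes with the unitary operator $U$, so
$$2\big(\mathcal P(I-U)(D-\psi),D\big)=(\mathcal PX,X)-(\mathcal P\psi,\psi).$$
This gives the assertion. □

**Lemma 6.** *Under (12), we have $|W|^2+|\delta|^2\le C_0+CE^2/\chi$.*

*Proof.* Since $\bar\pi-\mu=\frac14$ and $\mu\|A\|^2\le1-\chi$,
$$-|X|^2+\bar\pi|AX|^2\le-\chi|X|^2+\tfrac14|AX|^2 .$$
Put $Y=\pi_1y+\pi_2Uy$. Then $A\psi=Y+(1-\omega)Un$ and $AX=(I-U^*)W-A\psi$. By (14),
$$((I-U^*)W,Un)=(2H-U^*H,n).$$
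Hence replacing $A\psi$ by $Y$ in $|AX|^2$, $|A\psi|^2$ and $(A\psi,y)$ changes these terms only by $\mathcal R$.

With $Z=Y-2\pi_2y$, the parallelogram law and the definition of $Y$ give
$$\tfrac14|(I-U^*)W-Y|^2-|W|^2+(\pi_1-\pi_2)(W,y)=-\tfrac14|H|^2+\tfrac12(H,Z)+\tfrac14|Y|^2 .$$
Therefore
$$\Phi\le-\chi|X|^2-\tfrac14|H-Z|^2+\Psi+|\psi|^2-|\delta|^2+\mathcal R,\tag{17}$$
where $\Psi=\frac14|Z|^2-\mu|Y|^2+\pi|y|^2-\pi(Y,y)$.

Let $\delta'=(I-U)\delta$ and $y'=A\delta'$. From
$$|Y|^2=\pi^2|y|^2-\pi_1\pi_2|y'|^2,\qquad(Y,y)=\pi|y|^2-\tfrac12\pi_2|y'|^2,$$
we find $\Psi=b_0|y|^2+b_1|y'|^2$, with
$$b_0=\pi-\big(\tfrac34+\mu\big)\pi^2-\pi_1\pi_2\ge0,\qquad b_1=\big(\mu+\tfrac14\big)\pi_1\pi_2+\pi_2^2\ge\mu\pi_1\pi_2 .$$
Thus $\Psi\le(b_0|\delta|^2+b_1|\delta'|^2)/\mu$.

Next, let $s_0=(1-\omega)\sqrt{\pi\bar\pi}$. By (13)–(15),
$$|\psi|^2\le(\pi^2+2\pi_1s_0+s_0^2)|\delta|^2-\pi_1\pi_2|\delta'|^2+\mathcal R .$$
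Since $1-\omega\le\frac13$ and $\pi\bar\pi\le\frac{15}{64}$, we have $s_0\le\sqrt{15}/24$ and $2\pi_1s_0+s_0^2<0.107$. In the sum of the bounds for $\Psi$ and $|\psi|^2$, the coefficient of $|\delta'|^2$ is nonnegative. Using $|\delta'|\le2|\delta|$, we get
$$\Psi+|\psi|^2\le\Big(\frac{\pi-\frac34\pi^2+4\pi_2^2}{\frac34-\pi}+0.107\Big)|\delta|^2+\mathcal R .$$
The fraction increases on $(0,\frac38]$ and equals $\frac{85}{96}<0.886$ at $\pi=\frac38$. By (17) and Lemma 5,
$$\chi|X|^2+\tfrac14|H-Z|^2+\tfrac1{200}|\delta|^2\le C_0+CE(E+|\delta|+|H|).$$
As $|Z|\le C|\delta|$, Young's inequality gives
$$\chi|X|^2+|H|^2+|\delta|^2\le C_0+CE^2 .$$
The lemma follows from $2W=H+AX+A\psi$ and $\chi\le1$. □

**Theorem 2.** *There is an absolute constant $C_*$ with the following property. If $5p\le3q$, $\kappa$ satisfies (2), and*
$$\tau\ge\Big(\frac34-\frac pm\Big)\kappa+C_*\Big(\frac pm+\frac1\kappa\Big),\tag{18}$$
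*then R-LSADMM converges almost surely to a KKT point, and (9) holds. In particular, for $5p\le 3q$ this holds on every problem (1) when*
$$\tau\ge\frac{3q-p}4+2C_*\frac pm .$$

*Proof.* By (18), $\tau\ge\frac38\kappa$, so $1/\kappa\ge\frac38\varepsilon$. Dividing (18) by $\tau$ gives $1\ge\chi\ge\frac38C_*\zeta$. Hence (12) holds if $C_*\ge3$.

On $0\le k\le K$ we have $\bar a=\pi(W-A\psi+y)$ and $a+b=W-A\psi+\pi y+n$. With Lemma 2 and (15), this gives
$$|a|^2+|b|^2\le C(|W|^2+|\delta|^2+E^2).$$
Summing (8) gives $|\Delta|^2\le V_0+3(|a|^2+|b|^2)$. Moreover, $\hat d=\mathbb E_k\Delta+\bar\pi\delta$, so $|\hat d|\le|\Delta|+|\delta|$. Combining these estimates with Lemma 6, we obtain
$$N^2+|\Delta|^2\le C_0+C_1\frac\zeta\chi N^2,$$
where $C_1$ is absolute and does not depend on $C_*$.

Take $C_*=\max\{3,3C_1\}$. Then $C_1\zeta/\chi\le1$, so $|\Delta|^2\le C_0$ for every $K$, and Lemma 4 applies. The last assertion follows by taking $\kappa=m$. □

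**Remark 1.** The graphical model tested in [8] has three blocks with $A_i=\pm I$. For $p=1$, $q=2$ and $\gamma=1$, the guarantee in [8] requires $\tau>\frac32$. With $R_i=\sigma I$, $\rho=\tau$ and a randomly drawn first block, Theorem 1 requires only $\tau>\frac{17}{12}$.

**Remark 2.** For general $A_i$, keeping the original choice $M_i=(1+\rho)\sigma A_i^*A_i$ can make random regrouping unstable in mean square, however large $\rho\ge0$ and $\tau$ are. Take $q\ge2p$, $\gamma=\sigma=1$, $f=0$ and $c=0$. Let block 1 have two constraint rows of its own, with matrix $\operatorname{diag}(1,\epsilon)$, and let $R_1=2I$. In the second row, $r$ and $u=\lambda-r$ obey
$$r^+=r+\beta u,\qquad u^+=(1-2\beta)u-r,$$
where $\beta=1/(1+\rho)$ with probability $\pi$, and $\beta=\epsilon^2/(2\tau)$ otherwise.

Put $\beta_l=\mathbb E\beta^l$ and $\Theta=r^2+\frac{2\beta_1}{2-\beta_1}(u^2+ru)$. A direct calculation gives
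$$\mathbb E_k\Theta^+-\Theta=\frac{2\beta_2-6\beta_1^2+3\beta_1\beta_2}{2-\beta_1}\,u^2 .$$
Since $\pi\le\frac13$, the coefficient is positive for small $\epsilon$, so $\mathbb E\Theta^k$ is nondecreasing. Bounded second moments would force $u^k\to0$, and then $r^k\to0$, in mean square. This is impossible if $\Theta^0>0$.

### 3.3 No regrouping rule guarantees convergence for $\tau\le\frac{q(2+\gamma)-\gamma p}{4}$

We return to Algorithm 1 in the original variables, with general $\gamma$ and arbitrary sets $S_k$.

**Theorem 3.** *Let $p,q\ge1$, $\gamma\in(0,2)$, $M>0$ and*
$$0<\tau\le\frac{q(2+\gamma)-\gamma p}4 .$$
*There are a problem (1) with scalar blocks and $A_i=1$, and a starting point, such that Algorithm 1 with $\sigma=R_i=1$ and $M_i=M$ fails to converge for every sequence $(S_k)$.*

*Proof.* Take $c=0$ and put $M_*=\frac{p(2+\gamma)+q(4-\gamma)}4$. In both cases below, the origin is a KKT point.

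Suppose $M\le M_*$. Let each $f_i$ be the indicator function of $[-1,1]$, and start from
$$x=-\mathbf 1,\qquad\lambda=q+\tfrac\gamma2(p-q).$$
The unconstrained step in the first group is $(\lambda+m)/M=2M_*/M\ge2$. These blocks therefore move to $1$, and $s=p-q$. The unconstrained step in the second group is
$$\frac{\lambda-\gamma s}\tau=\frac{q(2+\gamma)-\gamma p}{2\tau}\ge2 .$$
Hence $x^+=\mathbf 1$ and $\lambda^+=\lambda-\gamma s-2q=-\lambda$. By symmetry, the iterates have period two, whatever the sets $S_k$ are.

Suppose $M>M_*$. Take $f=0$, and put $P=p/M$ and $Q=q/\tau$. Independently of $S_k$, each iteration multiplies $(r,\lambda)^{\mathsf T}$ by
$$\mathcal J=\begin{pmatrix}1-\gamma Q&Q\\-\gamma(1-Q)&1-Q\end{pmatrix}\begin{pmatrix}1-P&P\\0&1\end{pmatrix},$$
and
$$\det(I+\mathcal J)=4-(2+\gamma)(P+Q)+(1+2\gamma)PQ.\tag{19}$$
Thus
$$M\tau\det(I+\mathcal J)=4\Big(M-\frac{p(2+\gamma)}4\Big)\Big(\tau-\frac{q(2+\gamma)}4\Big)+\frac{\gamma(4-\gamma)}4pq .$$
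The first factor in parentheses exceeds $q(4-\gamma)/4$, and the second is at most $-\gamma p/4$. So the determinant is negative, and $\mathcal J$ has a real eigenvalue below $-1$. Starting with $(r,\lambda)$ a corresponding eigenvector gives unbounded iterates. □

Only the product $\tau R_j$ enters Step 2. Hence, for $\tau$ strictly below the bound, these examples also cover the strict requirement $R_j\succ\sigma A_j^*A_j$ of [8].

Theorems 2 and 3 together show that, for $5p\le3q$, the threshold of R-LSADMM lies between $\frac{3q-p}4$ and $\frac{3q-p}4+2C_*\frac pm$. For $p=1$ and $q\ge2$, Theorem 1 locates it within $\frac1{3q}$.

## 4 Comparison with full Jacobian splitting and fixed partitions

When $5p=3q$ and $\kappa\ge1$, condition (18) holds with $\tau=\frac38\kappa+2C_*$. Asymptotically this is half of the full Jacobian weight $\frac34\kappa$ (cf. [6]). We show that choosing a fixed partition, however carefully, may give no such gain. In the example below all metrics are scalar. The *weight* of a block is $M_i$ in the first group and $\tau R_i$ in the second.

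**Theorem 4.** *Let $\gamma=\sigma=1$. For every integer $\kappa\ge1$ there is a problem with $m=8\kappa$ blocks, $A_i^*A_i=I$ and $\|A\|^2=\kappa$, such that:*

1. *For every fixed partition, including those with an empty group, convergence from all starting points requires more than $6\kappa$ blocks to have weight above $\frac34\kappa$. This holds even if each block has its own scalar weight.*
2. *R-LSADMM with $p=3\kappa$, $q=5\kappa$, $R_i=I$ and $\tau=\frac38\kappa+2C_*$ converges almost surely. All its weights are at most $\frac38\kappa+2C_*+1$.*

*Proof.* For every $\kappa$-element set $J\subset\{1,\dots,m\}$, introduce scalar variables $x_{i,J}$, $i\in J$, with the constraint $\sum_{i\in J}x_{i,J}=0$. Let $x_i=(x_{i,J})_{J\ni i}$ and $f=0$. Then $A_i^*A_i=I$ and $AA^*=\kappa I$. Part 2 follows from Theorem 2 and (3).

Suppose one fixed group contains a set $J$ of $\kappa$ blocks with weights at most $\frac34\kappa$. The residual and the multiplier of row $J$ evolve on their own by the matrix $\mathcal J$ of Section 3.3. One of $P,Q$ is zero. The other is the sum of the reciprocal weights over $J$, which is at least $\frac43$. By (19), $\mathcal J$ has a real eigenvalue at most $-1$, so convergence fails from some starting point. Each group can therefore contain at most $\kappa-1$ such blocks, which proves part 1. □

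## 5 Brief conclusion

The optimal proximal bound of LSADMM depends on keeping the groups fixed. For $\gamma=1$ and $5p\le3q$, random regrouping with matched proximal terms replaces $3q/4$ by $(3q-p)/4$, up to an additive $O(p/m)$, and no regrouping rule can go below that value.

The constant $C_*$ has not been computed, so only Theorem 1 gives an explicit guarantee for small $m$. The matching rule also gives the first group about the same weight as the second, which is more than LSADMM needs there when $p\ll q$. The results concern admissible parameters, and we make no claim about running times. It remains open whether the lower bound of Theorem 3 is asymptotically attained for $\gamma\ne1$, and what the threshold is when $5p>3q$.

## References

[1] C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Mathematical Programming*, 155:57–79, 2016.

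[2] B. He and X. Yuan. Block-wise alternating direction method of multipliers for multiple-block convex programming and beyond. *SMAI Journal of Computational Mathematics*, 1:145–174, 2015.

[3] J. Bai, J. Li, F. Xu and H. Zhang. Generalized symmetric ADMM for separable convex optimization. *Computational Optimization and Applications*, 70:129–170, 2018.

[4] C. Lu, J. Feng, S. Yan and Z. Lin. A unified alternating direction method of multipliers by majorization minimization. arXiv:1607.02584.

[5] B. He, F. Ma and X. Yuan. Optimally linearizing the alternating direction method of multipliers for convex programming. *Computational Optimization and Applications*, 75:361–388, 2020.

[6] B. He, F. Ma and X. Yuan. Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems. *IMA Journal of Numerical Analysis*, 40:1188–1216, 2020.

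[7] F. Jiang, Z. Wu and X. Cai. Generalized ADMM with optimal indefinite proximal term for linearly constrained convex optimization. *Journal of Industrial and Management Optimization*, 16:835–856, 2020.

[8] X. Chang, J. Bai and S. Liu. Optimal linearized symmetric ADMM for multi-block separable convex programming. Preprint, April 2018.

[9] K. Sun, B. Wu, K. Yuan and W. Yin. Automating reformulation for parallel ADMM. arXiv:2603.19417.

[10] R. Sun, Z.-Q. Luo and Y. Ye. On the efficiency of random permutation for ADMM and coordinate descent. arXiv:1503.06387.

[11] C. Chen, M. Li, X. Liu and Y. Ye. Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: convergence analysis and insights. *Mathematical Programming*, 173:37–77, 2019.

[12] K. Mihić, M. Zhu and Y. Ye. Managing randomization in the multi-block alternating direction method of multipliers for quadratic optimization. arXiv:1903.01786.

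[13] X. Gao, Y. Xu and S. Zhang. Randomized primal-dual proximal block coordinate updates. arXiv:1605.05969.

[14] S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan and B. Recht. Breaking locality accelerates block Gauss-Seidel. arXiv:1701.03863.

[15] P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 25:1221–1248, 2015.

[16] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[17] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26:57–95, 2016.
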